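\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Exact limits on capturing quantum information from a single pass of a traveling field with a tunable Markov absorber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much quantum information a finite-dimensional input-output Markov system, with coupling operator $L(t)$, trivial scattering and arbitrary internal control, can capture from one pass of a traveling field whose input state is unrestricted and whose output is lost. In the limit of unit fidelity the optimum is one nat ($1/\ln 2$ qubits) per unit of $\int\langle LL^*\rangle dt$, with or without classical communication. If the output must be the vacuum, as in the zero-dynamics principle, the optimum is smaller by exactly a factor $e$. For every fixed coupling operator with a bounded tunable amplitude, we give a single-letter formula and a strong converse for the capacity per unit time assisted by two-way classical communication. For a two-level atom with maximal decay rate $\kappa$ and an ideal memory this capacity is $\kappa$, against $0.278\ldots\kappa$ with vacuum output. The unassisted capacity of the atom exceeds $0.32\kappa$, but its exact value is left open.
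\end{abstract}

\section{Introduction}

Information reaches a node of a quantum network in a traveling field, and has to be moved into matter before it can be stored or processed. A real node couples to the field with finite strength. One expects this to limit the transfer, however the node is built and however the information is encoded.

The standard method of transfer goes back to \cite{CZKM97}, where the receiver is modulated so that no photon is reflected. This requirement was formulated as the zero-dynamics principle in \cite{YJ14}. Nurdin, James and Yamamoto \cite{NJY16} showed that a qubit or resonator with coupling parameter $\gamma(t)=-\xi(t)/(\int_0^t|\xi|^2)^{1/2}$ absorbs a photon in any wavepacket $\xi$, a formula that also underlies the input-output theory of pulses \cite{KM19}. They noted that this coupling is singular and cannot be realized, and studied a truncation numerically. Bounded couplings have been optimized for particular linear devices \cite{ANK11,CSE20,GLP25}, and Bode--Fano limits are known for stationary passive memories \cite{Chu26}. These results do not say whether the limitation comes from the device, from the encoding, or from the principle itself.

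Quantum capacity is a natural way to pose that question. It was computed for passive linear transducers in \cite{WLJ22}, and for a pure-loss channel the two-way assisted capacity is known both without \cite{PLOB17} and with \cite{Pir26,FMLG26} an energy constraint. However, a controlled absorber is not a fixed loss channel. Entanglement inside the receiver \cite{SZ24} or grid states \cite{WJ24} overcome the passive limits. General bounds exist for bipartite open dynamics \cite{Ver15,BDW18} and for the preparation of dark states \cite{PC24}, but they concern a given joint dynamics. To our knowledge, the capacity of an absorber, optimized over all sources and all receiver controls, has not been determined.

In this paper we allow any finite-dimensional absorber, which may be nonlinear, active and adaptive, and any state of the input field. We assume the Markov model with trivial scattering, a single pass, and ideal local control. We show that the resource spent in capture is the integral of $\langle L(t)L(t)^*\rangle$, and that the optimal price of a qubit is exactly $\ln2$ of this resource. Under the zero-dynamics principle the price is exactly $e\ln2$. We then fix the coupling operator and find the capacity per unit time with two-way classical communication, for every such operator. A two-level atom of decay rate $\kappa$ can receive $\kappa/\ln2$ qubits per unit time in this setting and no more, however bright the input. Finally, the divergence found in \cite{NJY16} turns out to be forced by the zero-dynamics principle, and not by the task of capturing a qubit.

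Several ingredients come from earlier work. A cascade connection was compared with heterodyne detection and feedforward in \cite{WM94}. Bounding fidelity through domination by an unentangling map is the max-relative entropy method of \cite{CM17,BDW18}. Our main step is an exact domination of this kind for quantum stochastic evolutions, whose constant does not involve the source, followed by complex interpolation. The protocols use reverse coherent information with thermal inputs \cite{PGBL09}, grid states \cite{GKP01}, the quantum one-time pad \cite{AMTW00}, and algorithmic cooling \cite{BMRVV02} run backward in time, as in \cite{BG07}. The idea of aiding transfer by making the reflected field noisy appears in \cite{SZ24,WJ24}.

Section \ref{sec:prelim} sets up the model and recalls the coding theorems we need. Section \ref{sec:main} states and proves the results, ending with the effect of allowing reflection. Section \ref{sec:conclu} concludes, and the Appendix proves a short-time estimate.

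\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$, and $^*$ for adjoints and complex conjugates. Logarithms are natural, so a $d$-level system carries $\ln d$ nats. The von Neumann entropy is $\mathsf S$, and $h(r)=-r\ln r-(1-r)\ln(1-r)$. For $d\ge2$, $\Phi_d=d^{-1/2}\sum_j|j\rangle|j\rangle$. The field vacuum is $|\Omega\rangle$, the single photon state with wavepacket $\xi$ is $|1_\xi\rangle$, and $\sigma_-=|0\rangle\langle1|$.

\subsection{Open Markov systems driven by an arbitrary field}

An absorber is a system $(I,L(t),H(t))$, in the notation of \cite{GJ09}, on a finite-dimensional Hilbert space that includes its memory. The coefficients are bounded and measurable, with $H=H^*$. If $A(t)$ is the field annihilation process, the joint unitary evolution solves the quantum stochastic differential equation (QSDE) \cite{HP84,KRP92}
\begin{equation}
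dU=\bigl(L\,dA^*-L^*dA-(\imath H+\half L^*L)dt\bigr)U,\qquad U(0)=I. \label{eq:qsde}
\end{equation}
The only nonzero It\=o product is $dA\,dA^*=dt$. Since $U$ is unitary on the whole system-Fock space, it can be applied to any input state. We exclude an operator-valued scattering coefficient $S$ because a coherent input of amplitude $\alpha$ would then turn $L$ into $L+\alpha S$, which can be arbitrarily large.

\subsection{Capture protocols}

A \emph{protocol} of duration $T$ involves a sender, whose Hilbert space is separable, and a receiver, who holds the absorber. They start in a pure product state, and $[0,T]$ is divided into finitely many fixed slots. Before each slot and after the last one they may perform finitely many rounds of local operations and classical communication (LOCC), with finite message alphabets. These operations take no time, and the receiver's space stays finite-dimensional.

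The Fock space of a slot belongs to the sender until the slot begins. It then interacts with the absorber according to \eqref{eq:qsde}, with coefficients that may depend on earlier messages, and is afterwards lost. At the end each party keeps a copy of $\mathbb C^d$ and discards everything else. The aim is to share $\Phi_d$, which by teleportation allows an unknown state to be transferred.

Write every local operation, including discarding, in Kraus form. Each string $y$ of Kraus labels gives an unnormalized vector $\psi_y(t)$ of the two parties and the whole field. The direct sum $\Psi(t)=\bigoplus_y\psi_y(t)$ is a unit vector, on which the LOCC stages act isometrically. Expectations $\langle\cdot\rangle$ refer to this vector, and $\Psi$ denotes its final value. Let $P$ project the two kept systems onto $\Phi_d$, and let $P_0=P\otimes|\Omega\rangle\langle\Omega|$ also project the output onto the vacuum. Define
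$$
F=\|P\Psi\|^2,\qquad F_0=\|P_0\Psi\|^2,\qquad K=\int_0^T\langle L(t)L(t)^*\rangle\,dt .
$$
Thus $F$ is the fidelity, and the zero-dynamics principle asks that $F_0$ be close to one. We call $K$ the \emph{exposure}. For $L=\gamma\sigma_-$ it is the integral of $|\gamma|^2$ times the ground state population.

A protocol is \emph{unassisted} if no messages are sent and the sender only applies an isometry $E$, from $\mathbb C^d$ into the Fock space, to half of $\Phi_d$. Then $F$ is the entanglement fidelity with which the range of $E$ is captured. The encoding corresponding to \cite{NJY16} has range ${\rm span}\{|\Omega\rangle,|1_\xi\rangle\}$.

\subsection{Coding theorems}

We use three known results for finite-dimensional systems. In each, the fidelity tends to one as the number of copies grows.
\begin{itemize}
\item \emph{Hashing} \cite{DW05}. From copies of $\rho_{12}$, maximally entangled states can be distilled at any rate below the coherent information $\mathsf S(\rho_2)-\mathsf S(\rho_{12})$, with messages from party 1 to party 2 only.
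\item \emph{Channel coding} \cite{Dev05,HHWY08}. If $\rho_{12}$ results from sending half of a pure state through a channel to party 2, the same rates are achievable per channel use with an isometric encoding and no messages.
\item \emph{Dilution} \cite{BBPS96}. Copies of a pure state $\rho_{12}$ can be made from maximally entangled states consumed at any rate above $\mathsf S(\rho_2)$, with messages from party 1 to party 2 only.
\end{itemize}
We also use the elementary bound $\langle\Phi_d|\sigma|\Phi_d\rangle\le\Tr(\sigma)/d$ for separable $\sigma\ge0$.

\section{The capacity of a tunable absorber}
\label{sec:main}

We first state the results. The first one places no restriction on the form of $L(t)$.

\begin{theorem}\label{thm:universal}
If $\|L(t)\|^2\le\kappa(t)$ for all values of the messages, with $\kappa$ bounded and measurable, then
\begin{equation}
F\le\frac1d\exp\int_0^T\kappa(t)\,dt. \label{eq:strong}
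\end{equation}
Every protocol with $F\ge1-\epsilon$ satisfies
\begin{equation}
K\ge(1-3\epsilon^{1/4})\ln d. \label{eq:price}
\end{equation}
There are unassisted protocols with $F\to1$ and $(\ln d)/K\to1$.
\end{theorem}

In practice the coupling operator is given and only its amplitude is tunable. A \emph{port} is an operator $L_0$ on a finite-dimensional space. A protocol uses this port if $L(t)=\gamma(t)L_0\otimes I$ with $|\gamma(t)|\le1$, where the second factor is an arbitrary finite memory. Let $Q_\leftrightarrow(L_0)$ be the supremum of $\liminf(\ln d)/T$ over sequences of such protocols with $T\to\infty$ and $F\to1$. Define $Q(L_0)$ likewise with unassisted protocols, and $Q_0(L_0)$ with messages allowed but $F_0\to1$.

For a density matrix $\rho$, let $\Sigma_\rho$ be the symmetrized $2\times2$ covariance matrix of the self-adjoint operators $R_1,R_2$ defined by $L_0=R_1+\imath R_2$.

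\begin{theorem}\label{thm:port}
For every port, $Q_\leftrightarrow(L_0)=C(L_0)$, where
\begin{align}
C(L_0)&=\inf_{\beta\in\mathbb C,\ |\mu|^2-|\nu|^2=1}\bigl\|\mu(L_0-\beta)+\nu(L_0-\beta)^*\bigr\|^2 \label{eq:inf}\\
&=\max_\rho\Bigl\{2\sqrt{\det\Sigma_\rho}+\half\Tr\bigl(\rho[L_0,L_0^*]\bigr)\Bigr\}. \label{eq:max}
\end{align}
Every protocol using the port has $F\le e^{C(L_0)T}/d$. In particular, $Q_\leftrightarrow(\sqrt\kappa\,\sigma_-)=\kappa$.
\end{theorem}

Let $w=0.27846\ldots$ be the solution of $w=e^{-1-w}$.

\begin{theorem}\label{thm:zero}
Every protocol with $F_0\ge1-\epsilon$ satisfies
\begin{equation}
K\ge(1-5\epsilon^{1/4})\,e\ln d. \label{eq:price0}
\end{equation}
There are unassisted protocols using the port $\sqrt\kappa\,\sigma_-$ with $F_0\to1$ and $(\ln d)/K\to1/e$. Moreover, $Q_0(\sqrt\kappa\,\sigma_-)=w\kappa$. This rate is achievable without messages, and at any higher rate $F_0$ decays exponentially in $T$.
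\end{theorem}

The last result compares $F$ and $F_0$ when the coupling is bounded and no messages are sent.

\begin{proposition}\label{prop:reflect}
(a) Every unassisted protocol has
$$F_0\le1-(1-1/d)\exp\Bigl(-\int_0^T\|L(t)\|^2dt\Bigr).$$
(b) There is a four-level absorber with constant $L$ and $\|L\|^2T=\pi/4$ that captures a qubit, unassisted, with $F$ arbitrarily close to one for suitable encodings.

\noindent(c) $Q(\sqrt\kappa\,\sigma_-)>0.32\kappa>Q_0(\sqrt\kappa\,\sigma_-)$.
\end{proposition}

\subsection{Bounding the fidelity by measuring the input field}
\label{sec:converse}

Let $N(t)\ge0$ be a bounded measurable absorber operator, possibly depending on the messages. For $z\in\mathbb C$, let $U_z$ solve
\begin{equation}
dU_z=(L\,dA^*-L^*dA+J\,dt)U_z,\qquad J=-\imath H-\half L^*L-\tfrac z2N, \label{eq:damped}
\end{equation}
starting from the identity. Then $U_z=UY_z$, where $\dot Y_z=-\frac z2U^*NU\,Y_z$. Hence $U_z$ is entire in $z$, by the Dyson series, and is a contraction for $\Re z\ge0$. Let $\Psi_z$ be the final vector when $U$ is replaced by $U_z$ in every slot and the rest of the protocol is unchanged.

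We show that enough damping leaves no more fidelity than a separable state has, while weak damping has an effect controlled by the exposure.

\begin{lemma}\label{lem:dom}
Let $\beta,\mu,\nu$ be bounded measurable scalar functions, possibly depending on earlier messages, with $|\mu|^2-|\nu|^2=1$. Put $\tilde L=\mu(L-\beta)+\nu(L-\beta)^*$. If $N\ge\tilde L\tilde L^*$ and $\Re z=1$, then $\|P\Psi_z\|^2\le1/d$.
\end{lemma}

\begin{proof}
Consider one slot and one value of the earlier messages. Let $W$ be the field displacement solving $dW=(-\beta\,dA^*+\beta^*dA-\half|\beta|^2dt)W$. By the It\=o rule, $WU_z$ solves \eqref{eq:damped} with $L-\beta$ in place of $L$ and another self-adjoint $H$. Since $W$ acts only on the lost output, we may assume $\beta=0$.

Introduce a second field $B$ in the vacuum $\Omega_B$, and set
$$dZ=dA+\mu^*dB^*-\nu\,dB .$$
We have $[Z(s),Z(t)]=0$, and $[Z(s),Z(t)^*]=0$ because $1-|\mu|^2+|\nu|^2=0$. So the real and imaginary parts of $Z$ are two linearly independent commuting quadratures of the two fields. The Wiener--Segal isomorphism \cite{KRP92} identifies the two-field Fock space with the $L^2$ space of the classical Gaussian process $Z$, and quantum stochastic integrals against $Z$ and $Z^*$ with It\=o integrals. The solution of
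\begin{equation}
dV=(L\,dZ^*-L^*dZ+J\,dt)V, \label{eq:V}
\end{equation}
starting from the identity, is therefore a matrix-valued function $V=v(Z)$ of the path.

The noise term in \eqref{eq:V} is anti-Hermitian, and equals
$$L\,dA^*-L^*dA-\tilde L^*dB^*+\tilde L\,dB .$$
This has two consequences. First,
\begin{equation}
d(V^*V)=V^*(J+J^*+L^*L+\tilde L\tilde L^*)V\,dt=V^*\bigl(\tilde L\tilde L^*-(\Re z)N\bigr)V\,dt, \label{eq:VV}
\end{equation}
so that $\|v\|\le1$ almost surely. Second, the $B$ integrals vanish between vacuum vectors of $B$. Matrix elements of $\langle\Omega_B|V|\Omega_B\rangle$ and of $U_z$ between exponential vectors thus obey the same linear differential equation, and
\begin{equation}
U_z=\langle\Omega_B|V|\Omega_B\rangle. \label{eq:compress}
\end{equation}

Let $\Pi(d\zeta)$ be the spectral measure of $Z$ compressed to $\Omega_B$. It is a positive operator-valued measure on the input field. For any positive trace class $\rho$ on the sender's system, the field of the slot and the absorber, \eqref{eq:compress} gives
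\begin{align*}
\Tr_A(U_z\rho U_z^*)&\le\Tr_{AB}\bigl(V(\rho\otimes|\Omega_B\rangle\langle\Omega_B|)V^*\bigr)\\
&=\int v(\zeta)\,\Tr_A\bigl(\Pi(d\zeta)\rho\bigr)\,v(\zeta)^* .
\end{align*}
In the last expression the sender measures her field and the receiver applies a contraction depending on the result. This positive map does not increase the trace. It also preserves separability between the parties, as one sees by approximating $v$ by simple functions.

The LOCC stages have the same properties. By induction, the unnormalized state of the parties for each message record is dominated by a separable operator, and the traces of these operators sum to at most one. Their total overlap with $\Phi_d$ is at most $1/d$.
\end{proof}

Take $\tilde L=L$, $N=\kappa(t)I$ and $z=1$. Then $\Psi_1=\exp(-\half\int\kappa)\Psi$, which proves \eqref{eq:strong}.

\begin{lemma}\label{lem:stab}
Let $N=LL^*$, $z>0$ and $u>0$. Suppose that a projector $P'$ satisfies $\|P'\Psi\|^2\ge1-u^4$ and $|\langle P'\Psi,\Psi_z\rangle|\le e^{-u}$. Then $zK\ge2u(1-\frac32u)$.
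\end{lemma}

\begin{proof}
The LOCC stages preserve inner products. During a slot,
\begin{align*}
\frac d{dt}\|\Psi_z(t)\|^2&=-z\langle\Psi_z(t),N\Psi_z(t)\rangle,\\
\frac d{dt}\Re\langle\Psi(t),\Psi_z(t)\rangle&=-\frac z2\Re\langle\Psi(t),N\Psi_z(t)\rangle\ge-\frac z4\langle N\rangle+\frac14\frac d{dt}\|\Psi_z(t)\|^2 .
\end{align*}
With $\delta=1-\Re\langle\Psi,\Psi_z\rangle$, integration gives $\delta\le\frac14zK+\frac14(1-\|\Psi_z\|^2)$. Since $\|\Psi-\Psi_z\|^2\ge0$, we have $1-\|\Psi_z\|^2\le2\delta$. Hence $\delta\le zK/2$. On the other hand, splitting $\Psi$ with $P'$ gives $1-\delta\le e^{-u}+u^2\le1-u+\frac32u^2$.
\end{proof}

To prove \eqref{eq:price}, put $u=\epsilon^{1/4}$. We may assume $0<u<1/3$, since the case $\epsilon=0$ follows by a limit. With $N=LL^*$, the entire function $f(z)=\langle P\Psi,\Psi_z\rangle$ is bounded by one on $\Re z\ge0$. By Lemma \ref{lem:dom} it is bounded by $d^{-1/2}$ on $\Re z=1$. The three-lines theorem gives $|f(z)|\le d^{-z/2}$ for $0\le z\le1$. Applying Lemma \ref{lem:stab} at $z=2u/\ln d<1$ yields $K\ge(1-\frac32u)\ln d$, and \eqref{eq:price} follows.

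\subsection{Attaining the bound by randomizing the output field}
\label{sec:pad}

Capture requires that the output carry no information, but the output need not be empty. The following absorber encrypts it and keeps the key coherently.

In a slot of length $\tau$, let $a=A(\tau)/\sqrt\tau=(\hat x+\imath\hat p)/\sqrt2$ and $D(\alpha)=\exp(\alpha a^*-\alpha^*a)$. Fix an integer $g\ge2$. For $k$ in the unit-spaced grid $\{-\frac{g-1}2,\ldots,\frac{g-1}2\}^2$, put $\alpha_k=\sqrt{\pi/g}\,(k_1+\imath k_2)$. Take a $g^2$-level absorber in the state $\sum_k\sqrt{\lambda_k}|k\rangle$, with $H=0$ and
$$
L=\tau^{-1/2}\sum_k\alpha_k|k\rangle\langle k|,\qquad\text{so that}\qquad U(\tau)=\sum_k|k\rangle\langle k|\otimes D(\alpha_k).
$$
Its exposure is $K_g=\sum_k\lambda_k|\alpha_k|^2$ for every input.

Let $\ell=\sqrt{2\pi/g}$. For $j=0,\ldots,g-1$, let $E|j\rangle$ be the equal superposition of $M$ translates of a narrow smooth bump in $\hat x$, centered at $(j+gn)\ell$ for $n=1,\ldots,M$. All other modes are in the vacuum. As $M\to\infty$ and the width tends to zero,
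$$\|e^{-\imath\ell\hat p}E-E\mathsf X\|\to0,\qquad\|e^{\imath\ell\hat x}E-E\mathsf Z\|\to0,$$
where $\mathsf X|j\rangle=|j+1\bmod g\rangle$ and $\mathsf Z|j\rangle=e^{2\pi\imath j/g}|j\rangle$. Let $k^0$ be the lowest corner of the grid. Up to an error tending to zero in operator norm, encoding and interaction therefore act as
\begin{equation}
\psi\longmapsto\sum_k\sqrt{\lambda_k}\,|k\rangle\otimes D(\alpha_{k^0})E\,W_k\psi, \label{eq:pad}
\end{equation}
where the $W_k$ are, up to phases, the $g^2$ operators $\mathsf X^{j_1}\mathsf Z^{j_2}$.

Apply \eqref{eq:pad} to half of $\Phi_g$. The vectors $(I\otimes W_k)\Phi_g$ are orthonormal, so the absorber has entropy $-\sum_k\lambda_k\ln\lambda_k$. The output has entropy $\ln g$. Choose $\lambda_k=e^{-|\alpha_k|^2}/\mathcal N_g$, with $\mathcal N_g$ the normalization. The coherent information to the absorber is then
$$K_g+\ln(\mathcal N_g/g).$$
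The points $\alpha_k$ have cells of area $\pi/g$ and fill the plane as $g\to\infty$. Gaussian Riemann sums give
$$
\frac{\mathcal N_g}g\to\int e^{-|\alpha|^2}\frac{d^2\alpha}\pi=1,\qquad K_g\to\int|\alpha|^2e^{-|\alpha|^2}\frac{d^2\alpha}\pi=1 .
$$

For fixed $g$, the actual channel from $\mathbb C^g$ to $\mathbb C^{g^2}$ has coherent information arbitrarily close to the value above, by continuity. Use it in many slots, each with a fresh register, and apply channel coding. The number of nats captured per unit exposure can be made arbitrarily close to one. This completes the proof of Theorem \ref{thm:universal}.

\subsection{Determining the capacity of a port by a minimax argument}
\label{sec:port}

\noindent\textbf{Upper bound.} Fix $\beta,\mu,\nu$ and write $\tilde L_0=\mu(L_0-\beta)+\nu(L_0-\beta)^*$. In Lemma \ref{lem:dom} use the functions $\gamma\beta$, $\mu$ and $\nu\gamma/\gamma^*$, reading $\gamma/\gamma^*$ as $1$ where $\gamma=0$. Then $\tilde L=\gamma\tilde L_0\otimes I$. Taking $N=\|\tilde L_0\|^2I$ and optimizing gives $F\le e^{CT}/d$, with $C=C(L_0)$ defined by \eqref{eq:inf}.

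\medskip\noindent\textbf{Equality of the two formulas.} The maps $\zeta\mapsto\mu\zeta+\nu\zeta^*$ are exactly the real linear maps $\Theta$ of the plane with determinant one. Put $\Gamma=\Theta^\top\Theta$, $R=(R_1,R_2)^\top$ and $r=(\Re\beta,\Im\beta)^\top$. Then
\begin{equation}
\tilde L_0\tilde L_0^*=(R-r)^\top\Gamma(R-r)+\half[L_0,L_0^*]. \label{eq:quad}
\end{equation}
Allowing all $\Gamma>0$ with $\det\Gamma\ge1$, which form a convex set, does not change the infimum of the largest eigenvalue of \eqref{eq:quad}. In the variables $\Gamma$ and $m=\Gamma r$, the first term is $R^\top\Gamma R-2m^\top R+m^\top\Gamma^{-1}m$. The expectation of \eqref{eq:quad} in a state $\rho$ is thus convex in $(\Gamma,m)$ and affine in $\rho$.

The set of states is compact and convex, so Sion's theorem \cite{Sio58} lets us exchange the infimum with the maximum over $\rho$. For fixed $\rho$ the best $r$ is the mean of $R$, and $\inf_\Gamma\Tr(\Gamma\Sigma_\rho)=2\sqrt{\det\Sigma_\rho}$. This proves \eqref{eq:max}.

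\medskip\noindent\textbf{Lower bound.} Assume $C>0$, and let $\rho$ attain \eqref{eq:max}. The Robertson--Schr\"odinger inequality reads $|\half\Tr(\rho[L_0,L_0^*])|\le2\sqrt{\det\Sigma_\rho}$, so $\det\Sigma_\rho>0$. Choose $\beta=\Tr(\rho L_0)$, and choose $\Theta$ so that $\Theta\Sigma_\rho\Theta^\top$ is a multiple of the identity. Then $\tilde L_0$ and $\tilde L_0^2$ have mean zero, and $\tilde L_0\tilde L_0^*$ has mean $C$. If $\phi$ purifies $\rho$ in the memory, it follows that
\begin{equation}
\phi,\quad\tilde L_0^*\phi,\quad\tilde L_0\phi\quad\text{are mutually orthogonal,}\qquad\|\tilde L_0^*\phi\|^2=C. \label{eq:orth}
\end{equation}
The receiver can therefore tell absorption from emission.

In each slot of length $\tau$, the receiver prepares $\phi$ and sets $\gamma=1$, $H=0$. With $a=A(\tau)/\sqrt\tau$, let $b=\mu a+\nu a^*$, so that $[b,b^*]=1$. Direct substitution gives
$$(L_0-\beta)a^*-(L_0-\beta)^*a=\tilde L_0b^*-\tilde L_0^*b .$$
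Fix $0<\theta<1$ and an integer $M\ge1$. The sender prepares the unit vector
$$\chi\propto\sum_{n=0}^M\theta^{n/2}|n\rangle_{\rm s}|n\rangle_b,$$
where she keeps the first factor and all other modes are in the vacuum. Remove $\beta$ by a displacement of the output, as in Lemma \ref{lem:dom}. By the Appendix, the state after the slot is
$$
\phi\otimes\chi+\sqrt\tau\bigl(\tilde L_0\phi\otimes b^*\chi-\tilde L_0^*\phi\otimes b\chi\bigr)+O(\tau).
$$

Let $\phi'=\tilde L_0^*\phi/\sqrt C$. The receiver measures the projector onto ${\rm span}\{\phi,\phi'\}$, announces the result and stores his system. By \eqref{eq:orth} the test succeeds with probability $1-O(\tau)$ and leaves the unit vector
\begin{equation}
\phi\otimes\chi_0+\phi'\otimes\chi_1,\qquad\chi_0=\chi+O(\tau),\quad\chi_1=-\sqrt{C\tau}\,b\chi+O(\tau). \label{eq:passed}
\end{equation}
Hashing with messages from the receiver to the sender yields $\mathsf S(\rho_{\rm s})-\mathsf S(\rho_{\rm o})$ nats per successful slot, where $\rho_{\rm s}$ and $\rho_{\rm o}$ are the sender and output marginals of \eqref{eq:passed}.

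Both $\chi$ and $b\chi$ have their field part in ${\rm span}\{|n\rangle_b:n\le M\}$. Projecting the output onto this space and normalizing changes the finite-dimensional state of the two parties by $O(\tau^2)$. It therefore changes both entropies by $o(\tau)$, and it preserves the form \eqref{eq:passed}. After this projection, $\rho_{\rm s}$ and $\rho_{\rm o}$ are both within $O(\tau)$ of the invertible matrix $\sigma\propto{\rm diag}(\theta^n)$. Near $\sigma$ we have $\mathsf S(\varrho)=-\Tr(\varrho\ln\sigma)+O(\|\varrho-\sigma\|^2)$. Writing $n_{\rm s},n_b$ for the two number operators, we obtain
$$
\mathsf S(\rho_{\rm s})-\mathsf S(\rho_{\rm o})=\ln(1/\theta)\langle n_{\rm s}-n_b\rangle+o(\tau)=C\tau\|b\chi\|^2\ln(1/\theta)+o(\tau).
$$
The last step uses $(n_{\rm s}-n_b)\chi=0$ and $(n_{\rm s}-n_b)b\chi=b\chi$. Let $\tau\to0$ and then $M\to\infty$. The rate per unit time tends to $C\frac\theta{1-\theta}\ln\frac1\theta$, which tends to $C$ as $\theta\to1$. Thus $Q_\leftrightarrow(L_0)=C$.

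If $L_0$ lowers an excitation number by one, then $L_0L_0^*$ has a top eigenvector of definite excitation number. In this state $L_0$ and $L_0^2$ have mean zero, so \eqref{eq:inf} and \eqref{eq:max} give $C=\|L_0\|^2$. This covers $\sqrt\kappa\,\sigma_-$ and completes the proof of Theorem \ref{thm:port}.

\subsection{Determining the capacity under the zero-dynamics principle}
\label{sec:zero}

Projecting the output onto the vacuum leaves a pure state of the two parties in each branch. We can then follow its Schmidt coefficients.

\begin{lemma}\label{lem:zero}
Let $p>1$, $s>-p$, $z\ge0$, $N=LL^*$ and $a_{p,s}=\bigl(\frac{p-1}{p+s}\bigr)^{p-1}$. Suppose that, at all times and for all messages,
$$(a_{p,s}-pz)LL^*+sL^*L\le cI .$$
Then $\|P_0\Psi_z\|^2\le(e^{cT}/d)^{1/p}$.
\end{lemma}

\begin{proof}
Consider one slot, and let $X_0\ge0$ be an absorber operator. By the It\=o rule, $X(t)=\langle\Omega|U_z(X_0\otimes I)U_z^*|\Omega\rangle$ satisfies
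\begin{equation}
\dot X=JX+XJ^*+L^*XL. \label{eq:X}
\end{equation}
In an eigenbasis of $X$, with eigenvalues $x_i\ge0$, this gives
$$\frac d{dt}\Tr X^p=p\sum_{i,j}|L_{ij}|^2\bigl(x_ix_j^{p-1}-x_j^p-zx_i^p\bigr).$$
Young's inequality gives $px_ix_j^{p-1}\le a_{p,s}x_i^p+(p+s)x_j^p$. The derivative is therefore at most $\Tr\bigl(X^p((a_{p,s}-pz)LL^*+sL^*L)\bigr)\le c\,\Tr X^p$. Over a slot of length $\tau$, the Schatten norm obeys
\begin{equation}
\|X\|_p\le e^{c\tau/p}\|X_0\|_p. \label{eq:Xp}
\end{equation}

Define $q\in(1,2)$ by $2/q=1+1/p$. For a bipartite vector $\varphi$, let $\|\varphi\|_q$ be the $\ell^q$ norm of its Schmidt coefficients. Let $\varphi_y$ be the branches of the damped protocol with the past output projected onto the vacuum. We follow $\sum_y\|\varphi_y\|_q^2$, which is initially one.

As a function of either marginal $\varrho$, we have $\|\varphi\|_q^2=(\Tr\varrho^{q/2})^{2/q}$. This function is concave and homogeneous of degree one. A local operation splits the other party's marginal into a sum, so LOCC cannot increase our quantity; this is the argument of \cite{Vid00}.

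Before a slot, write a branch in Schmidt form as $\varphi=\sum_i\lambda_ie_i\otimes f_i$, where the $f_i$ belong to the absorber. Put
$$X_0=\sum_i\lambda_i^{q/p}|f_i\rangle\langle f_i|,\qquad\chi=\sum_i\lambda_i^{q/2}e_i\otimes f_i .$$
Then $\varphi=X_0^{1/2}\chi$ and $\|\varphi\|_q^2=\|X_0\|_p\|\chi\|^2$. Polar decomposition gives $\langle\Omega|U_z(X_0^{1/2}\otimes I)=X^{1/2}O$, where $O$ is a contraction from the absorber and field to the absorber. The new branch is $X^{1/2}O\chi$. By H\"older's inequality and \eqref{eq:Xp},
$$\|X^{1/2}O\chi\|_q^2\le\|X\|_p\|\chi\|^2\le e^{c\tau/p}\|\varphi\|_q^2 .$$

At the end, therefore, $\sum_y\|\varphi_y\|_q^2\le e^{cT/p}$. On $\mathbb C^d\otimes\mathbb C^d$ we have $|\langle\Phi_d,\varphi\rangle|^2\le\|\varphi\|_1^2/d\le d^{-1/p}\|\varphi\|_q^2$, which proves the lemma.
\end{proof}

\noindent\textbf{Upper bounds.} For \eqref{eq:price0} we may assume $0<u=\epsilon^{1/4}<1/5$. Take $p=(\ln d)/(2u)$, $s=c=0$ and $z=a_{p,0}/p$. Then $\|P_0\Psi_z\|\le e^{-u}$, and Lemma \ref{lem:stab} gives $a_{p,0}K\ge(1-\frac32u)\ln d$. Since $1/a_{p,0}\ge e(1-1/p)\ge e(1-3u)$, we obtain \eqref{eq:price0}.

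For the two-level port, $LL^*+L^*L\le\kappa I$. Take $z=0$, $s=w$ and $c=\kappa\max\{a_{p,w},w\}$. As $p\to\infty$, $a_{p,w}\to e^{-1-w}=w$. Any rate above $w\kappa$ thus exceeds $c$ for some fixed $p$, and then $F_0$ decays exponentially.

\medskip\noindent\textbf{Lower bounds.} Let $L=\sqrt\kappa\,\sigma_-$ and $H=0$ in a slot of length $\tau$. The vector $|0\rangle|\Omega\rangle$ is invariant and the total excitation number is conserved. In the one-excitation sector, the excited amplitude $\alpha$ obeys $\dot\alpha=-\frac\kappa2\alpha-\sqrt\kappa\,\xi_{\rm in}$. Hence
\begin{equation}
U(\tau)^*|1\rangle|\Omega\rangle=\sqrt{1-\eta}\,|1\rangle|\Omega\rangle+\sqrt\eta\,|0\rangle|1_\xi\rangle, \label{eq:back}
\end{equation}
where $\eta=1-e^{-\kappa\tau}$ and $\xi(t)=-\sqrt{\kappa/\eta}\,e^{-\kappa(\tau-t)/2}$. Viewed backward from a vacuum output, a slot is amplitude damping. We use it to erase the message, and define the protocol as the inverse of this erasure.

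Fix $0<r<\half$ and $re^{-\kappa\tau}<r'<r$. On $n$ work qubits, let $\mathcal S$ be the span of the strings of weight $k=\lfloor rn\rfloor$, and $\mathcal B$ the span of the strings of weight at most $r'n$. Put $d_n=\lfloor\dim\mathcal S/\dim\mathcal B\rfloor$, so that $\ln d_n=n(h(r)-h(r'))+o(n)$. Choose a unitary $G$ that maps $\mathbb C^{d_n}\otimes\mathcal B$ into $|0\rangle\otimes\mathcal S$. The message occupies $n^2$ registers of dimension $d_n$. In a \emph{sweep}, each work qubit in turn is swapped into the port for one slot.

Start at the final time from $\psi\otimes|0^n\rangle\otimes|\Omega\rangle$, with $\psi$ any unit message vector, and move backward. For each register in turn, apply $G$ to it and the work qubits, and then apply an inverse sweep. If the work qubits are in $\mathcal B$, then $G$ clears the register and puts them in $\mathcal S$. By \eqref{eq:back}, their weight after the inverse sweep is binomial with parameters $k$ and $e^{-\kappa\tau}$, whatever they are entangled with. By Hoeffding's inequality they are back in $\mathcal B$, apart from a vector of norm exponentially small in $n$. After the last register, apply one more inverse sweep with slots of length $n\tau$. This leaves $|0^n\rangle$ except with probability at most $ne^{-\kappa n\tau}$.

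The total time is $T=(n^3+n^2)\tau$. The resulting vector is within $\delta_n$ of its component $|0\cdots0\rangle\otimes\tilde E\psi$, where $\tilde E$ is a linear contraction and $\delta_n$ is exponentially small, uniformly in $\psi$. The isometry $E$ in the polar decomposition of $\tilde E$ satisfies $\|E-\tilde E\|\le\delta_n$. Run forward with the encoding $E$, the state stays within $2\delta_n$ of the backward trajectory at all times. Thus $F_0\to1$.

In a sweep that starts backward from $\mathcal S$, the excited population of the port averages at least $ke^{-\kappa\tau}/n$. Consequently
$$
\frac{\ln d}T\to\frac{h(r)-h(r')}\tau,\qquad\frac KT\le\kappa(1-re^{-\kappa\tau})+o(1).
$$
Let $r'\downarrow re^{-\kappa\tau}$ and then $\tau\to0$. The rate tends to $\kappa r\ln\frac{1-r}r$, and the bound on $K/T$ tends to $\kappa(1-r)$. The choice $r=w/(1+w)$ gives the rate $w\kappa$. The choice $r=1/(1+e)$ gives $1/e$ nats per unit exposure. This proves Theorem \ref{thm:zero}.

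\subsection{Effect of allowing reflection}
\label{sec:reflect}

We now prove Proposition \ref{prop:reflect}.

For (a), enlarge the memory so that the receiver's operations are unitary and his initial state is a vector $\phi$. Solve \eqref{eq:X} over the whole protocol with $z=0$ and $X_0=|\phi\rangle\langle\phi|$, conjugating by these unitaries between slots. The identity is a solution, so $I-X$ is a positive solution too. Dropping the positive last term of \eqref{eq:X} gives $I-X\ge\Xi(I-X_0)\Xi^*$, where $\Xi$ is the propagator of $\dot\Xi=J\Xi$ with the same unitaries inserted.

The singular values of $\Xi$ are at least $\exp(-\half\int\|L\|^2)$. Hence all eigenvalues of $X$ but one are at most $1-\exp(-\int\|L\|^2)$, and the remaining one is at most $1$. The probability of a vacuum output is $1/d$ times the trace of $\langle\Omega|U(X_0\otimes EE^*)U^*|\Omega\rangle$, with $U$ the total evolution. This operator has rank at most $d$ and is dominated by $X$, which proves (a). So $F_0\to1$ forces $\int\|L\|^2\to\infty$ for every unassisted device and encoding, as happens for the coupling of \cite{NJY16}.

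For (b), take $g=2$ and $\lambda_k=1/4$ in Section \ref{sec:pad}. Every $|\alpha_k|^2$ equals $\pi/4$. Applied to half of $\Phi_2$, the map \eqref{eq:pad} leaves the reference and the encoded output qubit in the product of their maximally mixed states. By uniqueness of purifications, a unitary on the absorber turns the state into two copies of $\Phi_2$, one shared with the reference and one with the output. Thus $F\to1$ with the device and the duration fixed, at the cost of growing input energy. By \eqref{eq:strong}, the constant $\pi/4=0.785\ldots$ cannot be reduced below $\ln2=0.693\ldots$

For (c), use slots with $\kappa\tau=\ln2$, so that $\eta=\half$ in \eqref{eq:back}. Suppose that a qubit of the sender, the atom and the field start in the state
$$
\sqrt{0.75}\,|0\rangle_{\rm s}|0\rangle|\Omega\rangle+|1\rangle_{\rm s}\bigl(0.3\,|1\rangle|\Omega\rangle+0.4\,|0\rangle|1_\xi\rangle\bigr).
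$$
Preparing it by dilution costs $h(0.09)$ nats. After the slot the atom is excited with probability $0.7^2/2=0.245$, and a photon is reflected with probability $0.25-0.245=0.005$. Both marginals are diagonal, so hashing returns $h(0.245)-h(0.005)$ nats. The net rate is
$$
\frac{h(0.245)-h(0.005)-h(0.09)}{\ln2}\,\kappa=0.321\ldots\kappa .
$$
Perform $m$ rounds of $n$ slots, paying for each round with the entanglement from the previous one. Theorem \ref{thm:zero} supplies the first payment in time $O(n)$. Letting $n\to\infty$ and then $m\to\infty$ achieves the net rate, with messages from the sender only.

These messages can be removed as in \cite{BKN00}. Nothing returns to the sender, so all her operations can be done before time zero. Fix her Kraus labels to a value whose conditional fidelity is at least $F$. This leaves a pure state of $\mathbb C^d$ and the field, and a fixed procedure for the receiver. The marginal on $\mathbb C^d$ has fidelity at least $F$ with $I/d$. By Uhlmann's theorem, the state has fidelity at least $F$ with $(I\otimes E)\Phi_d$ for some isometry $E$. Using $E$ gives unassisted protocols whose fidelity tends to one, which proves (c).

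For larger ports the gap between $Q_\leftrightarrow$ and $Q_0$ is unbounded. For $n$ collectively coupled atoms, $L_0=\sqrt\kappa\sum_j\sigma_{j,-}$, Section \ref{sec:port} gives $Q_\leftrightarrow=\|L_0\|^2=\kappa\lfloor(n+1)^2/4\rfloor$. On the other hand, $a_{p,-1}=1$ and $[L_0,L_0^*]\le n\kappa I$, so Lemma \ref{lem:zero} with $s=-1$ and $z=0$ gives $Q_0\le n\kappa$.

\section{Conclusion}
\label{sec:conclu}

For finite-dimensional single-pass Markov absorbers with trivial scattering, the optimal exposure per captured qubit is $\ln2$, and the zero-dynamics principle raises it to $e\ln2$. With two-way classical communication, the capacity per unit time of every port is given by \eqref{eq:inf}, and for a two-level atom it is the decay rate. The protocols that approach these values assume ideal memories and place no limit on the energy or bandwidth of the input, so they are limits of the Markov model rather than practical designs. We have not determined the unassisted capacity per unit time of a fixed port. For the two-level atom it lies between $0.32\kappa$ and $\kappa$.

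\appendix
\section*{Appendix: Short-time expansion of $U(\tau)$}

Let $L$ and $H$ be constant, and let $a,b,\phi,\chi$ be as in Section \ref{sec:port}. We show that
\begin{equation}
\bigl\|\bigl(U(\tau)-I-\sqrt\tau(La^*-L^*a)\bigr)\phi\otimes\chi\bigr\|=O(\tau). \label{eq:short}
\end{equation}
Use \eqref{eq:V} with $Z=A+B^*$ and $z=0$. The identity \eqref{eq:compress} still holds, and \eqref{eq:VV} gives $\|V(t)\|^2\le e^{t\|L\|^2}$. In the vacuum, $Z$ is a standard complex Wiener process. Put
$$
\Delta=V(\tau)-I-LZ(\tau)^*+L^*Z(\tau)=\int_0^\tau(L\,dZ^*-L^*dZ)(V-I)+\int_0^\tau JV\,dt .
$$
The Burkholder--Davis--Gundy inequality gives first $V(t)-I=O(\sqrt t)$ and then $\Delta=O(\tau)$, in $L^k$ of the Wiener measure for every finite $k$.

Now take the state $\chi\otimes\Omega_B$. The bridge $Z(t)-tZ(\tau)/\tau$ involves only modes orthogonal to the constant function on the slot. It therefore keeps its vacuum law and is independent of $\zeta=Z(\tau)/\sqrt\tau$. The variable $\zeta$ has the Husimi distribution of the field marginal $\sigma$ of $\chi$. So the law of $Z$ has density $f=e^{|\zeta|^2}\langle\zeta|\sigma|\zeta\rangle$ with respect to the Wiener measure, where $|\zeta\rangle$ is a coherent state of $a$.

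The Bargmann function of $|n\rangle_b$ is a polynomial times $\exp(-\nu\zeta^{*2}/(2\mu))$. Hence $f$ is at most a polynomial in $|\zeta|$ times $\exp(|\nu/\mu||\zeta|^2)$. As $|\nu|<|\mu|$, the density $f$ lies in $L^{k'}$ for some $k'>1$, with a norm independent of $\tau$. H\"older's inequality gives
$$\|\Delta(\phi\otimes\chi\otimes\Omega_B)\|^2\le\mathbb E\bigl[\|\Delta\|^2f\bigr]=O(\tau^2).$$
Projecting onto $\Omega_B$ and using \eqref{eq:compress} yields \eqref{eq:short}.

\begin{thebibliography}{99}

\bibitem{CZKM97} J.~I. Cirac, P.~Zoller, H.~J. Kimble, and H.~Mabuchi, ``Quantum state transfer and entanglement distribution among distant nodes in a quantum network,'' \emph{Phys. Rev. Lett.}, vol.~78, p.~3221, 1997.

\bibitem{YJ14} N.~Yamamoto and M.~R. James, ``Zero-dynamics principle for perfect quantum memory in linear networks,'' \emph{New J. Phys.}, vol.~16, 073032, 2014.

\bibitem{NJY16} H.~I. Nurdin, M.~R. James, and N.~Yamamoto, ``Perfectly capturing traveling single photons of arbitrary temporal wavepackets with a single tunable device,'' arXiv:1609.05643, 2016.

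\bibitem{KM19} A.~H. Kiilerich and K.~M{\o}lmer, ``Input-output theory with quantum pulses,'' \emph{Phys. Rev. Lett.}, vol.~123, 123604, 2019.

\bibitem{ANK11} A.~N. Korotkov, ``Flying microwave qubits with nearly perfect transfer efficiency,'' \emph{Phys. Rev. B}, vol.~84, 014510, 2011.

\bibitem{CSE20} E.~Chatterjee, D.~Soh, and M.~Eichenfield, ``Optimal quantum transfer from input flying qubit to lossy quantum memory,'' arXiv:2011.05667, 2020.

\bibitem{GLP25} L.~Greggio, T.~Lorriaux, A.~Petrescu, M.~Mirrahimi, and A.~Bienfait, ``Optimal absorption and emission of itinerant fields into a spin ensemble memory,'' arXiv:2506.06107, 2025.

\bibitem{Chu26} M.~V. Churilov, ``Sharp passive broadband limits for multiresonator quantum memories,'' arXiv:2607.10704, 2026.

\bibitem{WLJ22} C.-H. Wang, F.~Li, and L.~Jiang, ``Quantum capacities of transducers,'' arXiv:2203.00012, 2022.

\bibitem{PLOB17} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.}, vol.~8, 15043, 2017.

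\bibitem{Pir26} S.~Pirandola, ``Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels,'' arXiv:2610.06832, 2026.

\bibitem{FMLG26} A.~Falco, F.~A. Mele, L.~Lami, and V.~Giovannetti, ``Energy-constrained two-way capacities of the pure-loss channel,'' arXiv:2610.12365, 2026.

\bibitem{SZ24} H.~Shi and Q.~Zhuang, ``Overcoming the fundamental limit of quantum transduction via intraband entanglement,'' arXiv:2404.09441, 2024.

\bibitem{WJ24} Z.~Wang and L.~Jiang, ``Passive environment-assisted quantum communication with GKP states,'' arXiv:2401.16781, 2024.

\bibitem{Ver15} A.~Vershynina, ``Entanglement rates for bipartite open systems,'' arXiv:1505.00416, 2015.

\bibitem{BDW18} S.~B\"auml, S.~Das, and M.~M. Wilde, ``Fundamental limits on the capacities of bipartite quantum interactions,'' arXiv:1812.08223, 2018.

\bibitem{PC24} A.~Pocklington and A.~A. Clerk, ``Universal time-entanglement trade-off in open quantum systems,'' arXiv:2404.03625, 2024.

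\bibitem{WM94} H.~M. Wiseman and G.~J. Milburn, ``All-optical versus electro-optical quantum-limited feedback,'' \emph{Phys. Rev. A}, vol.~49, p.~4110, 1994.

\bibitem{CM17} M.~Christandl and A.~M\"uller-Hermes, ``Relative entropy bounds on quantum, private and repeater capacities,'' \emph{Commun. Math. Phys.}, vol.~353, p.~821, 2017.

\bibitem{PGBL09} S.~Pirandola, R.~Garc\'ia-Patr\'on, S.~L. Braunstein, and S.~Lloyd, ``Direct and reverse secret-key capacities of a quantum channel,'' \emph{Phys. Rev. Lett.}, vol.~102, 050503, 2009.

\bibitem{GKP01} D.~Gottesman, A.~Kitaev, and J.~Preskill, ``Encoding a qubit in an oscillator,'' \emph{Phys. Rev. A}, vol.~64, 012310, 2001.

\bibitem{AMTW00} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de Wolf, ``Private quantum channels,'' in \emph{Proc. 41st IEEE FOCS}, 2000, p.~547.

\bibitem{BMRVV02} P.~O. Boykin, T.~Mor, V.~Roychowdhury, F.~Vatan, and R.~Vrijen, ``Algorithmic cooling and scalable NMR quantum computers,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~99, p.~3388, 2002.

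\bibitem{BG07} D.~Burgarth and V.~Giovannetti, ``Full control by locally induced relaxation,'' \emph{Phys. Rev. Lett.}, vol.~99, 100501, 2007.

\bibitem{GJ09} J.~Gough and M.~R. James, ``The series product and its application to quantum feedforward and feedback networks,'' \emph{IEEE Trans. Autom. Control}, vol.~54, p.~2530, 2009.

\bibitem{HP84} R.~L. Hudson and K.~R. Parthasarathy, ``Quantum Ito's formula and stochastic evolutions,'' \emph{Commun. Math. Phys.}, vol.~93, p.~301, 1984.

\bibitem{KRP92} K.~R. Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.

\bibitem{DW05} I.~Devetak and A.~Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A}, vol.~461, p.~207, 2005.

\bibitem{Dev05} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, p.~44, 2005.

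\bibitem{HHWY08} P.~Hayden, M.~Horodecki, A.~Winter, and J.~Yard, ``A decoupling approach to the quantum capacity,'' \emph{Open Syst. Inf. Dyn.}, vol.~15, p.~7, 2008.

\bibitem{BBPS96} C.~H. Bennett, H.~J. Bernstein, S.~Popescu, and B.~Schumacher, ``Concentrating partial entanglement by local operations,'' \emph{Phys. Rev. A}, vol.~53, p.~2046, 1996.

\bibitem{Sio58} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, p.~171, 1958.

\bibitem{Vid00} G.~Vidal, ``Entanglement monotones,'' \emph{J. Mod. Opt.}, vol.~47, p.~355, 2000.

\bibitem{BKN00} H.~Barnum, E.~Knill, and M.~A. Nielsen, ``On quantum fidelities and channel capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, p.~1317, 2000.

\end{thebibliography}

\end{document}
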